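\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\tO}{\tilde O}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calN}{\mathcal N}
\newcommand{\cert}{\mathcal C_\Box}
\newcommand{\vars}{\mathrm{vars}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\mv}[1]{\mathbf{#1}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\scout}{\textsf{Scout}}
\newcommand{\tetris}{\textsf{Tetris}}
\newcommand{\visit}{\textsf{Visit}}

\begin{document}
\title{Almost Instance-Optimal Joins:\\ Competing with Every Regular Geometric Resolution Proof}
\author{Claude}
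\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the framework of Abo Khamis, Ngo, R\'e and Rudra, a join algorithm justifies its output by geometric resolutions on the gaps stored in its indices. For every fixed join query, we give a deterministic algorithm that runs in time $\tO(S\cdot 2^{O(\sqrt{\log S})})$ on every indexed instance, where $S$ is the size of the smallest \emph{regular} geometric resolution proof for that instance and $\tO$ hides a polynomial in the bit length of a value. The competing proof may adapt its attribute order to the data and reuse derived gaps. The time remains almost linear against proofs that return to forgotten attributes $o(\log S)$ times along each path.

Both bounds are tight for algorithms that produce geometric resolution proofs. Unless $\mathsf{NP}$ has quasi-polynomial time algorithms, a deterministic algorithm must lose a factor $2^{\Omega(\sqrt{\log S})}$ on every query whose primal graph has a cycle. Against proofs with $O(\log S)$ returns, no polynomial overhead with a query-independent exponent is possible; this holds unconditionally when the indices are accessed by point probes.
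\end{abstract}

\section{Introduction}

The theory of join processing has produced guarantees of increasing precision. Acyclic queries can be evaluated in time nearly linear in the input and output~\cite{Yan}, and arbitrary queries in time nearly linear in the input and the largest possible output~\cite{NPRR,LFTJ}. When the data are indexed, one can hope for \emph{instance optimality}~\cite{FLN}: one algorithm that, on each input, is nearly as fast as the best algorithm for that input from a broad class.

Minesweeper~\cite{NNRR} and \tetris~\cite{ANRR} pursue this goal through certificates. In the setting of \tetris, an index is a set of tuple-free boxes, and the certificate $\cert$ is a smallest set of these boxes that excludes all non-answers. For queries of treewidth one, \tetris\ takes time $\tO(|\cert|+Z)$, where $Z$ is the output size, and so it is instance-optimal up to polylogarithmic factors. For a query with $n$ attributes and treewidth $w$, the bounds in~\cite{ANRR} are $\tO(|\cert|^{w+1}+Z)$ and $\tO(|\cert|^{n/2}+Z)$. These are again worst-case bounds, taken over all inputs with a given certificate size. Some inputs do require $\Omega(|\cert|^{n/2})$ resolutions, while others require only $O(|\cert|)$.

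\begin{example}\label{ex:order}
In the instances behind \cite[Theorem 5.4]{ANRR}, a few bits of $A_1$ select an attribute $A_i$, and a few bits of $A_i$ select another attribute $A_j$. A tuple is excluded once $\log c$ further bits of $A_j$ are known. Reading the bits in this order proves that the join is empty in $O(c)$ steps. With any fixed attribute order, $\Omega(c^{n-1})$ resolutions are needed.
\end{example}

The natural benchmark for an instance is therefore the size of its smallest \emph{proof}, which counts inferences as well as index accesses. An algorithm that competes with it faces three difficulties.
\begin{itemize}
\item The proof may choose a different attribute to examine in each region of the space. Trying all global orders in parallel does not suffice.
\item The proof may derive a general fact at some expense and recover the cost by using it many times.
\item The proof may use gaps outside every minimum certificate, and the algorithm must find them without reading the whole index.
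\end{itemize}

Our first contribution is an algorithm, \scout, that overcomes these difficulties for every fixed query. It competes with all \emph{regular} proofs, in which no bit is resolved twice along a path. More generally, it competes with proofs that make few \emph{revisits}, that is, few returns to an attribute after part of its value has been forgotten. \scout\ uses neither statistics nor a decomposition of the query. Up to a subpolynomial factor, it matches on each instance the best run of \tetris\ and the best adaptive backtracking tree. Over trie indices, it also matches every join-project plan with a bounded number of operators.

Our second contribution is to show that this overhead has the right form for algorithms that produce proofs. Against regular proofs there is a dichotomy. If the primal graph is a forest, polylogarithmic overhead is achieved in~\cite{ANRR}. For \emph{every} other query, the best deterministic overhead is $2^{\Theta(\sqrt{\log S})}$, unless $\mathsf{NP}$ has quasi-polynomial time algorithms. We also show that the restriction on revisits cannot be relaxed from $o(\log S)$ to $O(\log S)$. Table~\ref{tab:results} lists the results.

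\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Competing proof of size $S$ & Query & Overhead & Reference\\
\hline\hline
\multicolumn{4}{|c|}{\textsc{Upper Bounds}}\\
\hline
arbitrary & primal graph a forest & $1$ & \cite{ANRR}\\
regular & any & $2^{O(\sqrt{\log S})}$ & Theorem~\ref{thm:main}\\
$o(\log S)$ revisits & any & $S^{o(1)}$ & Theorem~\ref{thm:main}\\
\hline\hline
\multicolumn{4}{|c|}{\textsc{Lower Bounds for Algorithms that Produce Proofs}}\\
\hline
regular & primal graph has a cycle & $2^{\Omega(\sqrt{\log S})}$ & Theorem~\ref{thm:tight}\\
$O(\log S)$ revisits & a clique depending on $c$ & $S^{c}$, for any $c$ & Theorem~\ref{thm:revisits}\\
\hline
\end{tabular}
\caption{Overhead is running time divided by $S$, ignoring polynomials in the bit length $d$. Theorem~\ref{thm:tight} concerns deterministic algorithms and assumes $\mathsf{NP}\not\subseteq\mathsf{DTIME}(2^{O(\log^2 m)})$. Theorem~\ref{thm:revisits} is unconditional in the probe model.}
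\label{tab:results}
\end{table}

The idea behind \scout\ is to group the bits of each attribute into $h$ levels, according to the gaps seen so far. At this granularity, a path in a regular proof follows one of only $2^{O(h)}$ schedules of reading and forgetting. In each round, \scout\ pursues every schedule, but along just \emph{one} unfinished branch of the data. Whatever the optimal proof is, one of these branches completes a piece of it. Rounding to levels costs about $S^{O(1/h)}$, and the two losses balance at $h\approx\sqrt{\log S}$.

\section{Related Work}

\paragraph*{Certificates for joins}
Instance optimality was formulated by Fagin, Lotem and Naor~\cite{FLN}. Certificate-based analysis of set intersection~\cite{DLM} led to Minesweeper~\cite{NNRR} and then to \tetris~\cite{ANRR}, the work closest to ours. We take two ideas from~\cite{ANRR}. The first is that a point lies in few dyadic boxes, so probing an uncovered point cheaply discovers a box of an unknown certificate. Our progress lemma extends this argument from the leaves of a proof to all of its nodes. The second is the partition of an axis into lightly loaded intervals that are only ever refined; our cells are a multilevel version of it. Alway, Blais and Salihoglu~\cite{ABS} construct indices and domain orderings with small certificates. We take the indices as given.

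\paragraph*{Adaptive join processing}
SkinnerDB~\cite{Skinner} and ADOPT~\cite{ADOPT} learn a join order or an attribute order during execution, with guarantees relative to the best single order. Mhedhbi and Salihoglu~\cite{MS} choose orders separately for different partial matches using cost estimates. Our benchmark allows such local choices to be made with full knowledge of the data.

\paragraph*{Proof search}
With an unbounded number of variables, finding a resolution refutation within a polynomial of the shortest is $\mathsf{NP}$-hard~\cite{AM}, also for regular and ordered resolution~\cite{Bell}. In that setting an algorithm for regular resolution would give one for general resolution~\cite{BY}. Tree-like proofs can be found in quasi-polynomial time~\cite{BP}. With $n$ attributes, a bound of the form $\tO(S^{n/2})$ follows from~\cite{ANRR}; we bring the exponent down to $1+o(1)$.

Hardness of approximating proof length by reduction from covering problems goes back to Alekhnovich, Buss, Moran and Pitassi~\cite{ABMP}. Our lower bounds use adversary arguments~\cite{Pud} combined with random restrictions, as in~\cite{DR,AM}. The pointer construction in Theorem~\ref{thm:revisits} is modelled on the formulas used in~\cite{AM}, and the use of padding bits follows the hard instances of~\cite{ANRR}.

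\paragraph*{Submodular width}
The algorithms that attain submodular width~\cite{Marx,PANDA,Jaguar} partition relations and evaluate the resulting subinstances separately. We do not know whether they yield proofs of comparable size with few revisits. We make no claim to match them, or to match algorithms based on matrix multiplication.

\section{Preliminaries}\label{sec:prelim}

\subsection{Queries, boxes and indices}

Fix a natural join query $Q$ with $n\ge2$ attributes and distinct relation symbols. Its \emph{primal graph} connects two attributes if they occur in a common relation. Every attribute has domain $\{0,1\}^d$, and typically $d$ is logarithmic in the input size. Constants may depend on $Q$, the notation $\tO$ hides polynomials in $d$, and logarithms are binary.

A (dyadic) \emph{interval} is the set of values with a given prefix; $\lambda$ denotes the whole domain. Two intervals are nested or disjoint. A \emph{box} $\mv b$ is a product of intervals $\mv b_v$, one for each attribute $v$. It \emph{fixes} the bits of the corresponding prefixes. Its \emph{support} is $\{v:\mv b_v\ne\lambda\}$, and its \emph{corner} is the point obtained by setting all unfixed bits to zero. We write $\top$ for the whole space. A point lies in $(d+1)^n$ boxes.

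An instance gives, for each relation $R$, a set $\calB(R)$ of \emph{gap boxes} with support in $\vars(R)$. Their union consists of the points whose projection is not in $R$. Let $\calB=\bigcup_R\calB(R)$. The output of $Q$ is the set of the $Z$ points outside all boxes of $\calB$. The certificate $\cert$ is a smallest subset of $\calB$ with the same union as $\calB$.

An \emph{axiom} is a gap box or the unit box of an output point. As in~\cite{ANRR}, a \emph{probe} at a point returns all gap boxes containing it in time $\tO(1)$. It therefore reveals all axioms containing that point.

\subsection{Proofs and revisits}

We read geometric resolution from the conclusion towards the axioms.

\begin{defn}[Proof]
A \emph{proof} is a rooted directed acyclic graph whose nodes are labelled by boxes, with $\top$ at the root. A node with box $\mv c$ is one of the following:
\begin{itemize}
\item a \emph{leaf}, which names an axiom containing $\mv c$;
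\item a \emph{split} on an attribute $v$, whose two children are the halves of $\mv c$ obtained by fixing the next bit of $v$;
\item a \emph{widening}, whose only child has a box $\mv c'\supseteq\mv c$. It \emph{shortens} the attributes $v$ with $\mv c'_v\ne\mv c_v$.
\end{itemize}
The size $|P|$ of a proof $P$ is its number of nodes.
\end{defn}

Up to a constant factor, this is the measure of~\cite{ANRR}. A geometric resolvent has one half inside each premise, so a resolution becomes a split and two widenings. Conversely, working up from the leaves, we can derive for each node a box containing its label. At a split, either a box derived for a child already contains the label, or the two derived boxes resolve to one that does.

\begin{defn}[Revisits]
On a path from the root, a split on $v$ is a \emph{revisit} if $v$ has been shortened since the previous split on $v$. A proof \emph{has at most $\rho$ revisits} if every path does. We write $S_\rho$ for the smallest size of such a proof for the given instance. A proof with no revisits is \emph{regular}.
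\end{defn}

A path has a revisit exactly when it splits twice on some bit position, so this is the usual notion of regularity. The complete decision tree is a regular proof, hence $S_\rho\le S_0<2^{nd+1}$. Every point follows a path to a leaf containing it. The axioms named by a proof thus include all output points and gap boxes covering everything else, which gives $S_\rho\ge|\cert|+Z$.

A \emph{resolution algorithm} accesses the indices by probes and prints a proof whose leaves name axioms it has seen. Its computation is otherwise unrestricted, and its proof may have any number of revisits. An algorithm that prints a regular proof needs time at least $S_0$, even if it was designed for that one instance.

\section{Upper Bounds}\label{sec:upper}

We describe \scout\ in Section~\ref{sec:algo}, analyze it in Section~\ref{sec:analysis}, and compare it with other algorithms in Section~\ref{sec:consequences}.

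\subsection{The Algorithm}\label{sec:algo}

A \emph{run} of \scout\ has two integer parameters $\rho\ge0$ and $h\ge1$. Put
\[ \Delta=2^{(\rho+1)h}. \]
The run keeps a set $\calA$ of known axioms with $|\calA|<\Delta^h$. It proceeds in rounds, and $\calA$ grows only between rounds.

\subsubsection{Cells and schedules}

For an attribute $v$ and an interval $I$, let
\[ \load_v(I)=|\{\mv a\in\calA:\mv a_v\subsetneq I\}|. \]
For $0\le i\le h$, an \emph{$i$-cell} of $v$ is a maximal interval of load less than $\Delta^i$. Unit intervals have load zero, so the $i$-cells partition the domain. They refine the $(i+1)$-cells, and the only $h$-cell is $\lambda$.

\begin{lmm}[Few heavy subintervals]\label{lmm:heavy}
If $\load_v(I)<\Delta^{i+1}$, then at most $d\Delta$ subintervals of $I$ have load at least $\Delta^i$. In particular, an $(i+1)$-cell contains at most $d\Delta+1$ $i$-cells.
\end{lmm}
\begin{proof}
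The subintervals with a given prefix length are disjoint, so their loads sum to at most $\load_v(I)$. Fewer than $\Delta$ of them have load at least $\Delta^i$, and only the lengths $0,\dots,d-1$ contribute. If $I$ is an $(i+1)$-cell, these subintervals are the internal nodes of a binary tree whose leaves are the $i$-cells in $I$.
\end{proof}

A \emph{move} is a symbol $v\dn$ or $v\up$. For a word $\sigma$ of moves, the \emph{level} $\ell_v(\sigma)$ is $h$, minus the number of moves $v\dn$, plus the number of moves $v\up$. A \emph{turn} is an occurrence of $v\dn$ whose preceding move on $v$ is $v\up$.

\begin{defn}[Schedules and states]
A \emph{schedule} is a word of moves with at most $\rho$ turns in which every prefix has all levels in $\{0,\dots,h\}$. A \emph{state} is a pair $(\sigma,\mv b)$, where $\sigma$ is a schedule and each $\mv b_v$ is an $\ell_v(\sigma)$-cell.

Suppose $\sigma\mu$ is a schedule. The \emph{$\mu$-successors} of $(\sigma,\mv b)$ are the following states $(\sigma\mu,\mv b')$. If $\mu=v\dn$, replace $\mv b_v$ by any $(\ell_v(\sigma)-1)$-cell inside it. If $\mu=v\up$, replace $\mv b_v$ by the $(\ell_v(\sigma)+1)$-cell containing it.
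\end{defn}

An attribute with $r$ turns makes at most $2h(r+1)$ moves. Schedules therefore have length at most $2h(n+\rho)$, and their number $F$ satisfies
\begin{equation}\label{eq:F}
F\le(2n+1)^{2h(n+\rho)}=\Delta^{O(1)}.
\end{equation}

\subsubsection{The core algorithm}

Algorithm~\ref{alg:visit} \emph{marks} a state once it has derived the state's box. A mark stays on the pair $(\sigma,\mv b)$ for the rest of the run, even if the cells change. The procedure tries every move, but recurses on at most one successor for each. A call at $(\epsilon,\top)$, where $\epsilon$ is the empty schedule, thus makes at most $F$ calls in total.

\begin{algorithm}[ht]
\caption{$\visit(\sigma,\mv b)$}\label{alg:visit}
\begin{algorithmic}[1]
\State Probe the corner of $\mv b$ and add the axioms containing it to $\calA'$
\If{some box of $\calA$ contains $\mv b$}\label{line:leaf}
  \State Mark $(\sigma,\mv b)$ and \Return
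\EndIf
\For{each move $\mu$ such that $\sigma\mu$ is a schedule}
  \If{all $\mu$-successors of $(\sigma,\mv b)$ are marked}
    \State Mark $(\sigma,\mv b)$
  \Else
    \State Call \visit\ on the first unmarked $\mu$-successor
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{The outer algorithm}

\begin{algorithm}[ht]
\caption{One run of \scout\ with parameters $(\rho,h)$}\label{alg:run}
\begin{algorithmic}[1]
\State $\calA\gets\emptyset$; no state is marked
\Loop\Comment{one round}
  \State $\calA'\gets\emptyset$; $\visit(\epsilon,\top)$
  \If{$(\epsilon,\top)$ is marked}
    \State \textbf{succeed} and report the output points in $\calA$
  \EndIf
  \State $\calA\gets\calA\cup\calA'$
  \If{$|\calA|\ge\Delta^h$}
    \State \textbf{abort}
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:run} repeats the core until the root is marked. When a state is first marked, we record the reason. It is a leaf, a widening, or a tree of splits that divides a cell into smaller cells; a trivial tree just identifies two nodes. Each reason refers only to longer schedules, so the reasons form an acyclic graph. A successful run therefore has a proof from the axioms in $\calA$, which it prints. In particular, $\calA$ contains every output point.

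It remains to choose the parameters. For each $\rho\ge0$, one process performs the runs $(\rho,1),(\rho,2),\dots$ in turn. \scout\ interleaves these processes, giving process $\rho$ a $2^{-\rho-1}$ share of the steps, and stops at the first success.

\subsection{Instance Optimality}\label{sec:analysis}

\begin{thm}[\scout\ is almost instance-optimal]\label{thm:main}
For every fixed join query, \scout\ is a deterministic resolution algorithm that lists the output. On every instance, and for all $\rho\ge0$ simultaneously, its running time is
\[ \tO\Bigl(S_\rho\cdot 2^{O\left(\rho+\sqrt{(\rho+1)\log S_\rho}\right)}\Bigr). \]
In particular, it is $\tO(S_0\cdot2^{O(\sqrt{\log S_0})})$. It is $\tO(S^{1+o(1)})$ on instances having a proof of size $S$ with $o(\log S)$ revisits.
\end{thm}

The analysis charges each round to an arbitrary competing proof, which the algorithm never sees. We first specify the states that can be charged to a node of that proof.

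In a given round, let $\kappa_v(I)$ be the largest $i\ge0$ with $\load_v(I)\ge\Delta^i$, and let it be $0$ if the load is zero. Then $\kappa_v(I)<h$ and $\load_v(I)<\Delta^{\kappa_v(I)+1}$. An interval $J$ is \emph{near} $I$ if either $J\supseteq I$, or $J$ is a half of an interval $J'\subseteq I$ with $\load_v(J')\ge\Delta^{\kappa_v(I)}$. A box $\mv b$ is near $\mv c$ if $\mv b_v$ is near $\mv c_v$ for every $v$.

\begin{lmm}[Near intervals]\label{lmm:near}
Fix an attribute $v$ and an interval $I$.
\begin{itemize}
\item[(a)] Let $J$ be a $\kappa_v(I)$-cell meeting $I$. If $\load_v(I)>0$, then $J\subsetneq I$. Otherwise $J\supseteq I$ and $\load_v(J)=0$.
\item[(b)] Every interval containing an interval near $I$ is near $I$. Every $i$-cell with $i\ge\kappa_v(I)$ that meets $I$ is near $I$.
\item[(c)] At most $4d\Delta h$ intervals are near $I$ at some time during the run.
\end{itemize}
\end{lmm}
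\begin{proof}
(a) If the load of $I$ is positive, it is at least $\Delta^{\kappa_v(I)}$, so $J$ cannot contain $I$. If it is zero, then $I$ lies in a $0$-cell.

(b) Let $J''\supseteq J$ with $J$ near $I$, and suppose $J''$ does not contain $I$. Then $J''\subsetneq I$. The parent of $J''$ lies in $I$ and contains the parent of $J$, so its load is at least $\Delta^{\kappa_v(I)}$. This proves the first claim. The cells in (a) are near $I$ by their maximality, and every higher cell meeting $I$ contains one of them.

(c) At most $d+1$ intervals contain $I$. For each $i<h$, consider the last round in which $\kappa_v(I)=i$, if there is one. By Lemma~\ref{lmm:heavy}, at most $d\Delta$ subintervals of $I$ then have load at least $\Delta^i$. Loads never decrease, so these include all such subintervals from earlier rounds. The total is at most $d+1+2d\Delta h$.
\end{proof}

\begin{lmm}[Every round makes progress]\label{lmm:progress}
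Let $P$ be any proof with at most $\rho$ revisits. In every round of a run $(\rho,h)$, at least one of the following happens:
\begin{itemize}
\item[(i)] a state whose box is near some box of $P$ is marked for the first time;
\item[(ii)] a probe returns an axiom that is named by $P$ and is not in $\calA$.
\end{itemize}
\end{lmm}
\begin{proof}
Suppose (i) fails. Call a state \emph{open} if it is visited in this round and was unmarked when the round began. The state $(\epsilon,\top)$ is open. An open state whose box is near a box of $P$ stays unmarked throughout the round. Algorithm~\ref{alg:visit} therefore gives the following rule.
\begin{quote}
$(*)$ If $(\sigma,\mv b)$ is open, $\mv b$ is near a box of $P$, and $\sigma\mu$ is a schedule, then some $\mu$-successor is open.
\end{quote}
Say that $(\sigma,\mv b)$ \emph{tracks} $\mv c$ if the corner of $\mv b$ lies in $\mv c$ and $\ell_v(\sigma)=\kappa_v(\mv c_v)$ for all $v$. In that case $\mv b$ is near $\mv c$. We walk from the root of $P$ to a leaf, using $(*)$ to keep an open state that tracks the current box.

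\emph{The root.} From $(\epsilon,\top)$, apply $v\dn$ for each $v$ until its level is $\kappa_v(\lambda)$. All boxes encountered are near $\top$ by Lemma~\ref{lmm:near}(b), and the last state tracks $\top$.

\emph{A split of $\mv c$ on $v$.} Go to the half $\mv c'$ containing the corner of $\mv b$. If $\load_v(\mv c_v)=0$, the same state tracks $\mv c'$. Otherwise $\mv b_v\subsetneq\mv c_v$ by Lemma~\ref{lmm:near}(a), so $\mv b_v\subseteq\mv c'_v$. Apply $v\dn$ until the level is $\kappa_v(\mv c'_v)$. The $v$-sides stay inside $\mv c'_v$. All boxes encountered are thus near $\mv c'$, and the last state tracks $\mv c'$.

\emph{A widening from $\mv c$ to $\mv c'$.} For each $v$, apply $v\up$ until the level is $\kappa_v(\mv c'_v)$. All boxes encountered contain $\mv b$, so they are near $\mv c$. If $v$ makes no move, its corner coordinate remains in $\mv c_v\subseteq\mv c'_v$. If it makes a move, then $\kappa_v(\mv c'_v)\ge1$, and its final side lies inside $\mv c'_v$ by Lemma~\ref{lmm:near}(a). So the last state tracks $\mv c'$.

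The words used above are schedules. Their levels stay in range. After the initial moves, $v\dn$ is used only at a split on $v$, and $v\up$ only at a widening that shortens $v$. Between the two moves forming a turn on $v$, the path in $P$ therefore has a revisit on $v$, and distinct turns give distinct revisits.

Finally we reach a leaf $\mv c$ naming an axiom $\mv a\supseteq\mv c$. The probe at the corner of $\mv b$ returns $\mv a$. Suppose $\mv a\in\calA$. For each $v$, either $\mv b_v\subseteq\mv c_v\subseteq\mv a_v$, or $\load_v(\mv b_v)=0$. In the second case $\mv a_v$ meets $\mv b_v$ and is not strictly inside it, so again $\mv b_v\subseteq\mv a_v$. The test in line~\ref{line:leaf} then succeeds, contrary to the failure of (i). Hence (ii) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Correctness was shown in Section~\ref{sec:algo}. Fix $\rho$ and a proof of size $S=S_\rho$ with at most $\rho$ revisits. By Lemmas~\ref{lmm:near}(c) and~\ref{lmm:progress}, a run $(\rho,h)$ has at most
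\[ S+S\cdot F\cdot(4d\Delta h)^n \]
rounds. Each round makes at most $F$ calls. A call receives at most $(d+1)^n$ axioms and examines at most $2n(d\Delta+1)$ successors. Store $\calA$ and the marks in dictionaries, and store the nonzero loads in one trie per attribute. Line~\ref{line:leaf} then takes at most $(d+1)^n$ lookups, and all keys have $O(d+\log\Delta)$ bits. By~\eqref{eq:F} and $h\le\Delta$, there is a constant $\gamma$, independent of $\rho$ and $h$, such that the time of the run and the number of axioms it collects are both at most
\[ S\,(2d\Delta)^\gamma. \]

The run cannot abort if $\Delta^h>S(2d\Delta)^\gamma$. This holds once $h\ge2\gamma$ and $(\rho+1)h^2/2>\log S+\gamma\log(2d)$. For the least such $h$,
\begin{align*}
\log\Delta=(\rho+1)h&=O\Bigl(\rho+1+\sqrt{(\rho+1)(\log S+\log 2d)}\Bigr)\\
&=O\Bigl(\rho+1+\log d+\sqrt{(\rho+1)\log S}\Bigr).
\end{align*}
The time bounds for the smaller values of $h$ form a geometric series. Interleaving the processes costs a further factor $2^{O(\rho)}$.
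\end{proof}

\subsection{Comparison with Other Algorithms}\label{sec:consequences}

A backtracking tree that branches on the next bit of any attribute, and stops inside an axiom, is a proof without widenings. It is regular however its attributes are chosen. For instance, \scout\ solves Example~\ref{ex:order} in time $\tO(c^{1+o(1)})$. Two other families of algorithms also yield proofs with few revisits; see Appendix~\ref{app:upper}.

\begin{prop}[\tetris\ is regular]\label{prop:tetris}
Every ordered geometric resolution derivation of $\top$ with $M$ resolutions gives a regular proof of size $O(M+1)$. The same holds for the derivations of load-balanced \tetris\ with fixed partitions.
\end{prop}

\begin{cor}
Let $T$ be one of $N^{\mathrm{fhtw}}+Z$, $|\cert|^{w+1}+Z$ and $|\cert|^{n/2}+Z$, where $N$ is the number of input tuples and $\mathrm{fhtw}$ is the fractional hypertree width. Under the hypotheses of \cite[Theorems 4.6, 4.9 and 4.11]{ANRR}, respectively, \scout\ runs in time $\tO(T^{1+o(1)})$.
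\end{cor}

A relation is \emph{trie-indexed} if, when its tuples are written as bit strings in some attribute order, its index includes the box of each minimal string that is not a prefix of a tuple. Different relations may use different orders. A \emph{join-project plan} is a sequence of tables $T_1,\dots,T_p$ ending in the output of $Q$. Each table is an input relation, a projection of an earlier table, or the join of two earlier tables. Its cost is $M=1+\sum_i|T_i|$.

\begin{prop}[Plans have few revisits]\label{prop:plans}
If all relations are trie-indexed and the instance has a join-project plan of length $p$ and cost $M$, then $S_{pn}=\tO(pM)$. For fixed $p$, \scout\ therefore runs in time $\tO(M^{1+o(1)})$.
\end{prop}

\section{Lower Bounds}\label{sec:lower}

We now show that the overhead in Theorem~\ref{thm:main} and its restriction on revisits are both necessary. In each result the algorithm may print an \emph{arbitrary} proof; only the competitor is restricted. The hard instances have empty output and come with specified indices. Full proofs are in Appendix~\ref{app:lower}.

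\subsection{The Overhead against Regular Proofs}

\begin{thm}[The overhead is optimal]\label{thm:tight}
Let the primal graph of $Q$ contain a cycle. There is $\delta>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{O(\log^2m)})$, no deterministic algorithm running in time $2^{O(d)}$ prints, on every instance of $Q$, a proof of size
\[ \tO\bigl(S_0\cdot2^{\delta\sqrt{\log S_0}}\bigr). \]
Under the same assumption, no deterministic resolution algorithm has this running time.
\end{thm}

Time $2^{O(d)}$ suffices to read all indices, so the obstacle here is computational. The proof encodes vertex cover in the choice of what to forget. Two attributes name the two endpoints of an edge. A small proof must forget one of them before reading further into a third attribute, and the endpoints it retains form a vertex cover. Repeating this $h$ times multiplies the approximation gap to $2^{\Omega(h)}$, in an instance of size $2^{O(h^2)}$.

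Together with \cite[Corollary 4.8]{ANRR} and $S_0\ge|\cert|+Z$, this classifies all queries.

\begin{cor}[Dichotomy]
Assume $\mathsf{NP}\not\subseteq\mathsf{DTIME}(2^{O(\log^2m)})$. Ignoring polynomials in $d$, the best overhead of a deterministic resolution algorithm against regular proofs of size $S$ is $1$ if the primal graph is a forest, and $2^{\Theta(\sqrt{\log S})}$ otherwise.
\end{cor}

\subsection{Proofs with Logarithmically Many Revisits}

\begin{thm}[The limit on revisits is optimal]\label{thm:revisits}
For every $c\ge1$ there is a clique query with the following property. For infinitely many $S$, there is a distribution on instances with $d=O(\log S)$, each of which has a proof of size at most $S$ with $O(\log S)$ revisits. For every resolution algorithm, possibly randomized, the expected number of probes plus the expected size of the printed proof is at least $S^c$.
\end{thm}

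Here the short proof uses its revisits to follow a secret path to a useful gap. An algorithm must either search for that gap or print a much longer proof without it.

\section{Conclusion}

For every fixed join query, one algorithm comes within a subpolynomial factor of the best regular geometric resolution proof on each instance. For resolution algorithms, Theorems~\ref{thm:tight} and~\ref{thm:revisits} show how far such a guarantee can go. The constants in our exponents grow with the number of attributes, and we do not claim that \scout\ is practical as stated. Two questions remain. Can an algorithm that prints no proof achieve polylogarithmic overhead against $S_0$? Do proofs with few revisits attain the submodular width bound? If they do, \scout\ attains it too, up to a subpolynomial factor.

\begin{thebibliography}{99}\small
\bibitem{Jaguar} M. Abo Khamis and H. Chen. Jaguar: A primal algorithm for conjunctive query evaluation in submodular-width time. arXiv:2603.13624, 2026.
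\bibitem{ANRR} M. Abo Khamis, H. Q. Ngo, C. R\'e, and A. Rudra. Joins via geometric resolutions: Worst-case and beyond. arXiv:1404.0703; \emph{ACM TODS} 41(4), 2016.
\bibitem{PANDA} M. Abo Khamis, H. Q. Ngo, and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? \emph{PODS}, 2017.
\bibitem{ABMP} M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. \emph{J. Symbolic Logic} 66(1), 2001.
\bibitem{ABS} K. Alway, E. Blais, and S. Salihoglu. Box covers and domain orderings for beyond worst-case join processing. \emph{ICDT}, 2021. arXiv:1909.12102.
\bibitem{AM} A. Atserias and M. M\"uller. Automating resolution is NP-hard. \emph{J. ACM} 67(5), 2020. arXiv:1904.02991.
\bibitem{BP} P. Beame and T. Pitassi. Simplified and improved resolution lower bounds. \emph{FOCS}, 1996.
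\bibitem{Bell} Z. Bell. Automating regular or ordered resolution is NP-hard. \emph{ECCC}, 2020.
\bibitem{BK} P. Berman and M. Karpinski. On some tighter inapproximability results. \emph{ICALP}, 1999.
\bibitem{BY} S. Buss and E. Yolcu. Regular resolution effectively simulates resolution. arXiv:2402.15871, 2024.
\bibitem{DR} S. Dantchev and S. Riis. On relativisation and complexity gap for resolution-based proof systems. \emph{CSL}, 2003.
\bibitem{DLM} E. D. Demaine, A. L\'opez-Ortiz, and J. I. Munro. Adaptive set intersections, unions, and differences. \emph{SODA}, 2000.
\bibitem{FLN} R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. \emph{PODS}, 2001.
\bibitem{Marx} D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. \emph{J. ACM} 60(6), 2013.
\bibitem{MS} A. Mhedhbi and S. Salihoglu. Optimizing subgraph queries by combining binary and worst-case optimal joins. arXiv:1903.02076, 2019.
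\bibitem{NNRR} H. Q. Ngo, D. T. Nguyen, C. R\'e, and A. Rudra. Beyond worst-case analysis for joins with Minesweeper. \emph{PODS}, 2014.
\bibitem{NPRR} H. Q. Ngo, E. Porat, C. R\'e, and A. Rudra. Worst-case optimal join algorithms. \emph{PODS}, 2012.
\bibitem{Pud} P. Pudl\'ak. Proofs as games. \emph{Amer. Math. Monthly} 107(6), 2000.
\bibitem{Skinner} I. Trummer et al. SkinnerDB: Regret-bounded query evaluation via reinforcement learning. arXiv:1901.05152, 2019.
\bibitem{LFTJ} T. L. Veldhuizen. Leapfrog Triejoin: A simple, worst-case optimal join algorithm. \emph{ICDT}, 2014.
\bibitem{ADOPT} J. Wang, I. Trummer, A. Kara, and D. Olteanu. ADOPT: Adaptively optimizing attribute orders for worst-case optimal join algorithms via reinforcement learning. arXiv:2307.16540, 2023.
\bibitem{Yan} M. Yannakakis. Algorithms for acyclic database schemes. \emph{VLDB}, 1981.
\end{thebibliography}

\appendix

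\section{Omitted details from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:tetris}]
In an ordered resolution on $A_i$, both premises have a nontrivial $A_i$-side and have side $\lambda$ on all later attributes. Translate the derivation as in Section~\ref{sec:prelim}. The widening after a split on $A_i$ shortens only attributes before $A_i$. The next split is on $A_i$ or a later attribute, since a resolvent on an earlier attribute has $A_i$-side $\lambda$. Thus no shortened attribute is split again.

The load-balanced variant performs ordered resolution after cutting some attributes into a head and a tail. The head ranges over the prefixes of a fixed prefix-free set. The tail comes later in the order, and is nonempty only if the head belongs to that set. Concatenating heads and tails gives a proof in the original space. A tail is shortened only after the splits have passed both parts. Once a head is shortened, it is never split again, so its tail stays empty. Neither case leads to a revisit.
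\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plans}]
A box is \emph{$T$-free} if it has support in $\vars(T)$ and its projection to $\vars(T)$ contains no tuple of $T$. Let $\calN$ consist of the boxes that, for some table $T$ of the plan, have support in $\vars(T)$ and are not $T$-free. Then $|\calN|\le M(d+1)^n$.

Starting at $\top$, split in a fixed order until the box is an output point or is $T_p$-free. Every box that is split lies in $\calN$. We now explain how to continue from a $T$-free box. If $T$ is a projection of $T'$, the box is $T'$-free and we pass to $T'$.

Otherwise, let $v_1,\dots,v_k$ be the trie order if $T$ is an input relation, or the shared attributes if $T=T'\bowtie T''$. We stop working on $T$ as soon as the following condition holds. For an input relation, the box lies in a gap box and becomes a leaf. For a join, erasing the attributes outside $T'$ makes the box $T'$-free, or likewise for $T''$; we then widen accordingly and pass to that table.

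Until then, perform phases $i=1,\dots,k$. In phase $i$, repeat the following while the $v_i$-side is not a point. Widen the sides outside $\{v_1,\dots,v_i\}$ maximally while keeping the box $T$-free, test the stopping condition, and split on $v_i$.

The stopping condition holds by the end of phase $k$. For an input relation, the box then specifies a single absent tuple. For a join, all shared attributes are then fixed, so a tuple of $T'$ and a tuple of $T''$ compatible with the box would join to a tuple of $T$ in it.

Consider a box split in phase $i$. If it has a nontrivial side outside $\{v_1,\dots,v_i\}$, then by maximality it is a half of a box in $\calN$. Otherwise its support is in $\{v_1,\dots,v_i\}$. For an input relation it is then an absent trie prefix, so we would have stopped. For a join it is not $T'$-free, so it lies in $\calN$.

Merge split nodes with the same table, phase and box, and combine consecutive widenings. The graph is acyclic, since tables decrease, phases increase, and the $v_i$-prefix grows within a phase. Its size is $O(p(|\calN|+1))$. Within a phase, the attribute being split is never shortened, so only the first split can be a revisit. A path has at most $pn$ phases.
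\end{proof}

\section{Omitted details from Section~\ref{sec:lower}}\label{app:lower}

\subsection{The $2^{\Omega(\sqrt{\log S})}$ lower bound}

We use the following gap hardness result~\cite{BK}. For some $\varepsilon_0\in(0,1)$, given a graph of maximum degree three and an integer $k$, it is $\mathsf{NP}$-hard to distinguish $\tau\le k$ from $\tau\ge(1+\varepsilon_0)k$, where $\tau$ is the vertex cover number.

If the graph has $m$ edges, we may assume that it has no isolated vertices and that $m/3\le k\le m$. Add disjoint edges, increasing $k$ accordingly, to make $m$ the next power of two. With $\varepsilon=\varepsilon_0/6$, it remains hard to distinguish
\[ \tau\le k\qquad\text{from}\qquad\tau\ge k+\varepsilon m,\qquad\text{where }k\le m. \]

\paragraph*{The instance}
We first treat the triangle query on attributes $X_0,X_1,U$. Let $h$ be the least integer with $(1+\varepsilon/2)^h\ge m^3$. Then $h=\Theta(\log m)$ and $m\le2^h$. Put
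\[ j=4h,\qquad J=2^j,\qquad G=2mJ^2. \]
A \emph{symbol} is a string of $\log(4m)$ bits. Identify the at most $2m$ vertices with distinct symbols, and choose a further set $W$ of $2m-k$ symbols, called \emph{wildcards}. Write $e^0,e^1$ for the endpoints of an edge $e$.

A value of $X_i$ consists of \emph{blocks} $h,h-1,\dots,1$, in this order. A block consists of a $j$-bit pad, an edge $e$, and an orientation bit $o$, in this order. In $X_i$, it \emph{names} the vertex $e^{i\oplus o}$.

A value of $U$ consists of \emph{layers} $1,\dots,h$, followed by a final $j$-bit pad. A layer consists of a $2j$-bit pad followed by a symbol. Let $d=O(h^2)$ be the length of a value of $U$; the unused trailing bits of $X_0$ and $X_1$ play no role. The gap boxes are all boxes of the following three forms.
\begin{itemize}
\item[(G1)] For some $t$, the box fixes $X_0$ and $X_1$ exactly through block $t$, and the two blocks $t$ differ in their edge or their orientation.
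\item[(G2)] For some $t$ and $i$, the box fixes $X_i$ exactly through block $t$ and $U$ exactly through layer $t$. Symbol $t$ is neither a wildcard nor the vertex named by that block.
\item[(G3)] The box fixes all of $U$.
\end{itemize}
Attributes not mentioned are unconstrained. Each box goes to the index of a relation containing its support, and each relation is the complement of its boxes. By (G3), the output is empty.

\begin{lmm}[A small cover gives a small regular proof]\label{lmm:yes}
If $\tau\le k$, then $S_0=O(hmJG^h)$.
\end{lmm}
\begin{proof}
Let $C$ be a cover with $|C|\le k$, so $|W\cup C|\le2m$. First read blocks $h,\dots,1$ of both $X_0$ and $X_1$, stopping at a (G1) leaf when a pair of blocks does not match. Of the $2mG$ pairs of blocks, $G$ match. This part has $O(mG^h)$ nodes.

Next perform stages $t=1,\dots,h$, merging equal boxes after each widening. At the start of stage $t$, both $X_i$ are fixed through block $t$ and match, while $U$ is fixed through layer $t-1$ with symbols in $W\cup C$. There are at most $G^{h-t+1}G^{t-1}=G^h$ such boxes.

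One of the two blocks $t$ names a vertex of $C$. Erase the other one, leaving at most $2G^h/J$ distinct boxes. From each, read layer $t$ of $U$, which has $4mJ^2$ possible values. This takes $O(mJG^h)$ nodes in total. Each outcome is a (G2) leaf or has its new symbol in $W\cup C$. In the latter case, erase the remaining block $t$.

After stage $h$, read the final pad and reach (G3) leaves, using $O(JG^h)$ nodes. The attributes $X_i$ are never split after being shortened, and $U$ is never shortened.
\end{proof}

\begin{lmm}[Without a small cover every proof is large]\label{lmm:no}
If $\tau\ge k+\varepsilon m$, then every proof $P$ has size at least $m^3JG^h/2$.
\end{lmm}
\begin{proof}
Choose a value for every pad in $X_0,X_1,U$, independently and uniformly. For $0\le t\le h$, a \emph{$t$-context} is a tuple $(x_1,\dots,x_t;\,e_{t+1},\dots,e_h)$ of symbols and edges.

A box of $P$ \emph{guards} the $(t-1)$-context $(x_1,\dots,x_{t-1};\,e_t,\dots,e_h)$ if both of the following hold:
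\begin{itemize}
\item it fixes both $X_i$ at least through the pad of block $t$, and $U$ at least through the pad of layer $t$;
\item within these three prefixes, it has the chosen pads, the edges $e_{t+1},\dots,e_h$, and the symbols $x_1,\dots,x_{t-1}$.
\end{itemize}
There is no condition on orientations or on $e_t$. The three prefixes contain $2(h+1)j$ pad bits, and a box guards at most $m$ contexts for each $t$. Thus the number $g_t$ of guarded $t$-contexts satisfies
\begin{equation}\label{eq:guard}
\mathbb E[g_t]\le|P|\,m\,J^{-2h-2}\qquad(0\le t<h).
\end{equation}

Define \emph{dead} contexts by downward induction. An $h$-context is dead if $P$ names the (G3) box with its symbols and the chosen pads. A $(t-1)$-context $(\bar x;\,e_t,\bar e)$ is dead if it is guarded, or if $e_t$ has an endpoint $v$ such that $(\bar x,s;\,\bar e)$ is dead for all $s\in W\cup\{v\}$. Let $D_t$ count the dead $t$-contexts. Then
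\begin{equation}\label{eq:bottom}
\mathbb E[D_h]\le|P|\,J^{-2h-1}.
\end{equation}

\medskip\noindent\textbf{Claim 1.} Every $0$-context is dead, so $D_0=m^h$.

Suppose the context with edges $e_1,\dots,e_h$ is not dead. Call $x_1,\dots,x_t$ \emph{live} if, for every $r\le t$, the symbol $x_r$ is a wildcard or an endpoint of $e_r$, and $(x_1,\dots,x_r;\,e_{r+1},\dots,e_h)$ is not dead. For $t<h$ and either endpoint $v$ of $e_{t+1}$, a live sequence of length $t$ has a live extension by a symbol in $W\cup\{v\}$. In particular, it extends to a live sequence of length $h$.

We walk down $P$, keeping a point $\mv z$ in the current box $\mv c$ with two properties.
\begin{itemize}
\item[(I1)] The point $\mv z$ has the chosen pads and a live sequence of symbols. Its values of $X_0$ and $X_1$ have the edges $e_1,\dots,e_h$ and equal orientations.
\item[(I2)] If $\mv c$ fixes orientation $t$ of $X_i$ and at least one bit of symbol $t$, then symbol $t$ of $\mv z$ is a wildcard or the vertex named by block $t$ of $X_i$.
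\end{itemize}
Such a point exists at the root, and widenings preserve both properties. Since contexts of live sequences are unguarded, (I1) implies that $\mv c$ never fixes all three pads numbered $t$ in full.

At a split, we adjust $\mv z$ within $\mv c$ if necessary, and move to the child containing it. Only two kinds of split create a new requirement in (I2).
\begin{itemize}
\item The split reads orientation $t$ of $X_i$, and $\mv c$ fixes a bit of symbol $t$. Then $\mv c$ does not fix the whole pad $t$ of $X_{1-i}$, so orientation $t$ is free in both attributes. If symbol $t$ is not a wildcard, set this orientation in both so that $X_i$ names the symbol.
\item The split reads the first bit of symbol $t$, and $\mv c$ fixes orientation $t$ of $X_i$. Then it does not fix orientation $t$ of $X_{1-i}$. Replace symbols $t,\dots,h$ by a live continuation that starts with a wildcard or with the vertex named by $X_i$.
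\end{itemize}
Neither adjustment affects an existing requirement. At a leaf, the named axiom contains $\mv c$, and hence $\mv z$. Property (I1) excludes (G1) and (G3), and (I2) excludes (G2). This contradiction proves Claim~1.

\medskip\noindent\textbf{Claim 2.} $D_t\ge(2+\varepsilon)(D_{t-1}-g_{t-1})$ for $1\le t\le h$.

Fix $\bar x$ and $\bar e$. Suppose $(\bar x;\,e_t,\bar e)$ is dead and unguarded for exactly $\varphi m>0$ edges $e_t$. Then $(\bar x,s;\,\bar e)$ is dead for all $s\in W$, and also for all $s$ in some vertex set $C$ covering those edges. Adding one endpoint of each remaining edge gives a vertex cover, so $|C|+(1-\varphi)m\ge k+\varepsilon m$. Consequently
\[ |W|+|C|\ \ge\ m+\varepsilon m+\varphi m\ \ge\ (2+\varepsilon)\varphi m. \]
Summing over $\bar x$ and $\bar e$ proves Claim~2.

\medskip
The two claims give $m^h\le(2+\varepsilon)^{-h}D_h+\sum_{t<h}g_t$ for every choice of pads. Take expectations using~\eqref{eq:guard} and~\eqref{eq:bottom}, and multiply by $2^hJ^{2h+1}$:
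\[ JG^h\le|P|\Bigl((1+\varepsilon/2)^{-h}+\frac{hm2^h}{J}\Bigr). \]
Since $J=16^h$ and $h,m\le2^h$, the second term is at most $2^{-h}$. Both terms are therefore at most $m^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We first transfer the instance to $Q$. Take a cycle $U,X_1,Y_1,\dots,Y_r$ in its primal graph. The attributes $Y_1,\dots,Y_r$ serve as copies of $X_0$. Use $Y_1$ in (G1) and $Y_r$ in (G2). Between consecutive copies, add the gap boxes $\langle p0,p1\rangle$ and $\langle p1,p0\rangle$ for all strings $p$ of length less than $d$. Every box has its support inside some relation, so we can assign boxes to indices as before.

Lemma~\ref{lmm:yes} still holds. Replace each split on $X_0$ by consecutive splits on its copies, making every disagreement a leaf, and shorten all copies together.

For Lemma~\ref{lmm:no}, intersect the boxes of a proof with the set on which all copies are equal and all attributes off the cycle are zero. Discard the empty intersections. A split becomes a split or a trivial step, and a widening remains a widening. The added gap boxes disappear. We obtain a proof for the triangle instance that is no larger.

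Let $T=\Theta(hmJG^h)$ be the bound from Lemma~\ref{lmm:yes}. If $\tau\le k$, then $S_0\le T$. If $\tau\ge k+\varepsilon m$ and $m$ is large, every proof has size greater than $mT$. Since $\log T=O(\log^2m)$, there is $\delta>0$ with $2^{\delta\sqrt{\log T}}\le\sqrt m$ for all large $m$. Moreover, every fixed polynomial in $d$ is $o(\sqrt m)$.

An algorithm as in the theorem would therefore print a proof of size at most $mT$ exactly in the first case. Constructing the instance and running the algorithm take time $2^{O(d)}=2^{O(\log^2m)}$. The last assertion of the theorem follows because $S_0<2^{nd+1}$ and the size of a printed proof is at most the running time.
\end{proof}

\subsection{The lower bound for $O(\log S)$ revisits}

\begin{proof}[Proof of Theorem~\ref{thm:revisits}]
Fix an integer $K>2c$, and $n\ge3K+1$ with $n-1$ a power of two. The query has one binary relation for each pair of the attributes $A_1,\dots,A_n$. For a large integer $j$, put $J=2^j$ and $L=Kj$.

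A value consists of a $j$-bit pad, a \emph{label}, and two \emph{pointers} $p_0,p_1$, each naming one of the other attributes. A label is either a binary string $s$ of length at most $L$, encoded as $s10^{L-|s|}$, or a blank, encoded as $0^{L+1}$. Choose a secret $s^*\in\{0,1\}^L$ uniformly. Consider these constraints, for all attributes $u\ne v$ and $b\in\{0,1\}$:
\begin{itemize}
\item[(C1)] the label of $A_1$ is the empty string;
\item[(C2)] if $u$ has a label $s$ with $|s|<L$ and its pointer $p_b$ names $v$, then $v$ has label $sb$;
\item[(C3)] the label of $u$ is not $s^*$.
\end{itemize}
Each constraint involves one or two attributes. Its gap boxes are all boxes supported on those attributes that fix their pads in full and contain no point satisfying it. Assign these boxes to a relation containing the attributes. Only the (C3) boxes depend on $s^*$.

\emph{A short proof.} Read $A_1$, stopping at a (C1) leaf at the first incorrect label bit. Suppose the current box fixes just one attribute $u$, in full, with label $s^*_1\cdots s^*_t$ and $t<L$. Read the attribute named by pointer $p_{s^*_{t+1}}$ of $u$, stopping at a (C2) leaf at the first incorrect label bit. Then erase $u$. After $L$ such steps, the box is a (C3) leaf.

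Merge equal boxes after each step. A step starts from $O(J)$ boxes and adds $O(LJ)$ nodes below each. The proof thus has size at most $S=\Theta(L^2J^2)$, and at most $L=O(\log S)$ revisits. Also $d=O(\log S)$, and the output is empty.

\emph{A proof without (C3) has size at least $J^K$.} A box \emph{holds} an attribute if it fixes its whole pad. Fix values for all $n$ pads. Suppose that no box of the proof consistent with them holds $K$ or more attributes. We walk down the proof, keeping a point $\mv z$ in the current box that has these pads.

The \emph{demands} are that $A_1$ have the empty label and that, for each held $u$ with a label $s$ of length less than $L$, the attribute $p_b(u)$ have label $sb$ for $b=0,1$. Labels and pointers here refer to $\mv z$. We maintain that no two demands concern the same attribute, and that every held attribute satisfies its demand, if it has one. This is true at the root and is preserved by widenings.

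At a split we follow $\mv z$. If the split completes the pad of $v$, the label and pointers of $v$ are still free, and we reset them. Give $v$ the demanded label, or a blank if there is no demand. Let its pointers name two distinct attributes other than $v$ that are neither held nor subject to a demand. At most $1+(K-1)+(2K-1)=3K-1$ attributes are excluded, so this is possible, and the invariant is preserved.

At a (C1) or (C2) leaf, all attributes of the constraint are held and $\mv z$ violates it. This contradicts the invariant. Hence every choice of pads is consistent with a box of the proof that holds at least $K$ attributes. Such a box is consistent with at most a $J^{-K}$ fraction of the choices, which proves the bound.

\emph{Finding a (C3) box.} Fix the algorithm's random choices. Consider its first $J^K/(2n)$ probes, or all of them if there are fewer, when they are answered using only (C1) and (C2) boxes. These probes mention at most $J^K/2$ labels. There are $2^L=J^K$ secrets, so with probability at least $1/2$ none of these labels is $s^*$. In that event the real instance gives the same answers. The algorithm then either makes more than $J^K/(2n)$ probes or prints a proof without (C3).

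Its expected cost is therefore at least $J^K/(4n)$. Since $K>2c$ and $S=\Theta(L^2J^2)$, this exceeds $S^c$ for all large $j$.
\end{proof}

\end{document}
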